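# The Matrix-Vector Complexity of Geometric Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed networks can be clustered with the eigenvectors of the geometric mean of two Laplacians, and these eigenvectors can be computed without forming the mean. We ask how many matrix-vector products such a computation needs. For two positive definite matrices with spectrum in $[1,\kappa]$, a constant eigengap and small tolerance $\varepsilon$, the answer is $\Theta(\sqrt\kappa\,\log\kappa\,\log^2(1/\varepsilon))$. We give a method with this cost and show that no algorithm, even a randomized one, does better. For three matrices the situation changes completely. Randomized algorithms for the Karcher mean need $(1/\varepsilon)^{\Omega(1)}$ products. Deterministic algorithms need $\exp(\Omega(\log\kappa\,\log(1/\varepsilon)))$ queries even if they may solve linear systems exactly, and this exponent is optimal up to doubly logarithmic factors.

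## 1 Introduction

Mercado, Tudisco and Hein [17] cluster a signed graph with the first eigenvectors of $L^+_{\rm sym}\#Q^-_{\rm sym}$, the geometric mean of the Laplacian of the positive edges and the signless Laplacian of the negative edges. As this matrix is dense, they give a matrix-free eigensolver for the mean $A\#B$ of a general positive definite pair. In their experiments its running time stays within a constant factor of that of the arithmetic mean as the graphs grow. How must this factor depend on the accuracy and the conditioning, and does a comparable method exist for three matrices?

Let the spectra lie in $[1,\kappa]$, let $\varepsilon$ be the tolerance, and put $\tau=\log(1/\varepsilon)$. The method of [17] nests inverse iteration, an extended Krylov method and conjugate gradients. For a constant eigengap and without preconditioning, the usual estimates for these loops give $O(\kappa\tau^3)$ products. Further methods for applying $A\#B$ or its inverse are studied in [3, 7], and the quadrature of [9] lowers the estimate to $O(\sqrt\kappa\log\kappa\,\tau^3)$. For more than two graphs, the Karcher mean is set aside in [16] because no formula for it is known. To our knowledge no lower bound specific to either mean has been given.

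Lower bounds are known for problems involving one matrix. For instance, a positive definite linear system needs $\Omega(\sqrt\kappa\,\tau)$ products [6]. Such results simulate an arbitrary algorithm by a Krylov method [4, 5, 6] and then bound the degree of a polynomial. Degree cannot separate the two means, since $(A\#B)^{-1}$ and $(A+B)^{-1}$ both have approximations of degree $O(\sqrt\kappa\,\tau)$.

We show that the geometric mean is nevertheless more expensive. Its eigenvector costs $\Theta(\sqrt\kappa\log\kappa\,\tau^2)$ products at high accuracy, against $O(\sqrt\kappa\,\tau)$ for the arithmetic mean. For three matrices no algorithm has a cost polynomial in $\tau$, and no deterministic algorithm has a cost polynomial in $\kappa$ and $1/\varepsilon$. The reason is that the derivatives of a computation with few products have low rank, whereas those of geometric means do not. This is an analytic relative of Nisan's rank method for noncommutative polynomials [19].

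In Section 2 we define the problem, and in Section 3 we present the algorithm. In Section 4 we reduce arbitrary algorithms to Krylov methods. In Sections 5 and 6 we prove the lower bounds for two and three matrices.

## 2 Matrix-free eigenvector computation

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. Angles are measured between lines. The letters $c,C$ denote positive absolute constants which may change from line to line.

### 2.1 Geometric means

**Definition 1.** The Karcher mean $\Lambda=\Lambda(A_1,\dots,A_m)$ of positive definite matrices is the unique positive definite solution $X$ of
$$\sum_{i=1}^m\log\big(X^{-1/2}A_iX^{-1/2}\big)=0.\tag{1}$$

The mean acts blockwise on direct sums and commutes with congruences $A_i\mapsto LA_iL^T$. It is monotone and jointly concave in the positive semidefinite order [2, 13]. For $m=2$ it equals $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$, and diagonalizing $A,B$ by a congruence gives
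$$(A\#B)^{-1}=\frac2\pi\int_0^\infty(A+t^2B)^{-1}\,dt.\tag{2}$$

### 2.2 The query model

**Definition 2.** An instance of $\mathrm{Eig}_m(\kappa,\varepsilon)$ consists of symmetric matrices $I\preceq A_1,\dots,A_m\preceq\kappa I$ and a starting vector. The two smallest eigenvalues of $\Lambda$ satisfy $\lambda_2\ge2\lambda_1$, and the starting vector is within $60^\circ$ of the eigenvector $u$ of $\lambda_1$. The task is to return a vector within angle $\varepsilon$ of $u$.

An algorithm sees the matrices only through adaptively chosen queries. A *product* returns $A_ix$. A *solve*, where allowed, returns $(c_0I+\sum_ic_iA_i)^{-1}x$ for any $c_i\ge0$, not all zero. All other computation is exact and free. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Queries are counted in the worst case over all instances and dimensions.

Normalized Laplacians with a diagonal shift $\vartheta$, as used in [17], correspond after scaling to $\kappa=1+2/\vartheta$. Throughout, $\kappa$ exceeds a large absolute constant, $\varepsilon\le1/\kappa$, and $\tau=\log(1/\varepsilon)$.

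| Mean | Upper bound (deterministic) | Lower bound |
|---|---|---|
| $A\#B$ | $C\sqrt\kappa\log\kappa\,\tau^2$ | $c\sqrt\kappa\log\kappa\,\tau^2$ (randomized, $\varepsilon\le\kappa^{-C}$) |
| $\Lambda(A_1,A_2,A_3)$ | $\exp(C\tau\log\kappa\,\log^2\tau)$ | $\exp(c\,\tau\log\kappa)$ (deterministic, solves allowed); $\exp(c\,\tau)$ (randomized) |

*Table 1: Query complexity of the first eigenvector.*

## 3 Lifted inverse power method for geometric means

We approximate the mean by a series-parallel network, as in the theory of operator means [1, 12], and then iterate on all internal variables of the network at once.

**Definition 3.** A network of size $s$ is an expression built from $s$ leaves, each a positive multiple of some $A_i$, by sums $X+Y$ and parallel sums $(X^{-1}+Y^{-1})^{-1}$.

**Lemma 1.** *Let $S$ be a network of size $s$. There are $d\le s$, a vector $e\in\mathbb R^d$ and positive semidefinite $d\times d$ matrices $B_i$ with $\sum_iB_i=I$, all independent of the $A_i$, such that*
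$$S^{-1}=J^TK^{-1}J,\qquad K=\sum_iB_i\otimes A_i,\quad J=e\otimes I.$$

*Proof.* The identity is equivalent to $x^TSx=\min\{\xi^TK\xi:J^T\xi=x\}$ for all $x$. We build such a representation by induction, with $e\ne0$ and $\sum_iB_i\succ0$. A leaf has $d=1$. For a parallel sum, take the direct sums of the $B_i$ and concatenate the vectors $e',e''$. For a sum, restrict these direct sums to the hyperplane $\{(a',a''):e'^Ta'=e''^Ta''\}$, and let $e$ represent the nonzero functional $e'^Ta'$ on it. A final change of basis gives $\sum_iB_i=I$. ∎

Thus $I\preceq K\preceq\kappa I$, and multiplying by $K$ takes at most $ms$ products. Chebyshev approximation gives a polynomial $P$ in $K$ of degree $O(\sqrt\kappa)$ with $\|I-PK\|\le1/20$. Algorithm 1 is preconditioned inverse iteration [11] for the pencil $(K,JJ^T)$. It never solves a linear system accurately.

> **Algorithm 1: Lifted inverse power method**
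>
> **Input:** $K$, $J$, starting vector $v$. **Output:** approximation of $u$.
> 1. Set $\xi\leftarrow PJv$.
> 2. Repeat $\lceil C\tau\rceil$ times: $\rho\leftarrow\|J^T\xi\|^2/\xi^TK\xi$, and then $\xi\leftarrow\xi-P(K\xi-\rho^{-1}JJ^T\xi)$.
> 3. Return $J^T\xi$.

**Theorem 1.** *Let $m\le3$ and $\delta=c\varepsilon$ with $c$ small. If a network $S$ of size $s$ satisfies $e^{-\delta}\Lambda\preceq S\preceq e^\delta\Lambda$ on all instances, then Algorithm 1 solves $\mathrm{Eig}_m(\kappa,\varepsilon)$ with $O(s\sqrt\kappa\,\tau)$ products.*

*Proof.* Let $(\omega,\tilde u)$ be the top eigenpair of $S^{-1}$. By the Weyl and Davis–Kahan inequalities, $\tilde u$ is within angle $\varepsilon/2$ of $u$, and the other eigenvalues are at most $0.6\,\omega$. In particular $\tan\angle(v,\tilde u)\le2$.

Put $W=K^{-1/2}J$, so that $S^{-1}=W^TW$, and put $M=WW^T$. Let $z=K^{1/2}\xi$, and let $\theta$ be the angle between $z$ and the top eigenvector $W\tilde u$ of $M$. Multiplication by $W$ or $W^T$ does not increase the angle to the top singular vectors. Initially $z=PKWv$, which is within angle $\arcsin(1/20)$ of $Wv$. Hence $\tan\theta\le3$.

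Scale $z$ to unit length. Then $\rho=z^TMz>0$, and the next iterate satisfies
$$\rho z'=Mz+(I-PK)(\rho z-Mz).$$
As $\|\rho z-Mz\|\le\|\omega z-Mz\|\le\omega\sin\theta$, we obtain
$$\tan\theta'\le\frac{0.65\sin\theta}{\cos\theta-0.05\sin\theta}\le0.8\tan\theta.$$
After $O(\tau)$ steps, $J^T\xi=W^Tz$ is within angle $\varepsilon/2$ of $\tilde u$. Each step takes $O(s\sqrt\kappa)$ products. ∎

### 3.1 Two matrices

**Corollary 1.** *$\mathrm{Eig}_2(\kappa,\varepsilon)$ can be solved deterministically with $O(\sqrt\kappa\log\kappa\,\tau^2)$ products.*

*Proof.* We use a classical construction of Newman type [18]. Choose an even $k=O(\tau)$ with $3^{-k}\le\delta/4$, and let
$$g(z)=\prod_{|j|\le\log_2\kappa}\Big(\frac{z-2^j}{z+2^j}\Big)^k,\qquad f=\frac{1-g}{1+g}.$$
On $[\kappa^{-1/2},\kappa^{1/2}]$ we have $0\le g\le3^{-k}$, so $e^{-\delta}\le f\le1$.

The real rational function $f$ is odd, has positive real part in the right half-plane, and vanishes at $0$ and $\infty$. By Foster's theorem [8], such a function has the form $\sum_jw_jz/(z^2+t_j)$ with $w_j,t_j>0$. There are $O(\tau\log\kappa)$ terms. Evaluating $f(z)/z$ at $(A^{-1/2}BA^{-1/2})^{1/2}$ shows that the network
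$$S=\Big(\sum_jw_j(B+t_jA)^{-1}\Big)^{-1}$$
satisfies the hypothesis of Theorem 1. ∎

Here $K$ is block diagonal with blocks $(B+t_jA)/(1+t_j)$. If solves are allowed, we can take $P=K^{-1}$, and $O(\tau^2\log\kappa)$ queries suffice.

### 3.2 Three matrices

For three matrices we unroll a monotone fixed point iteration, in the spirit of [14].

**Corollary 2.** *$\mathrm{Eig}_3(\kappa,\varepsilon)$ can be solved deterministically with $\exp\big(O((\log\kappa+\log\tau)\,\tau\log\tau)\big)$ products.*

*Proof.* For $x\in[\kappa^{-2},\kappa^2]$, $x\ne1$, we have
$$\log x=\int_0^1\frac{x-1}{1-t+tx}\,dt=\int_0^1\frac{dt}{t-t_*},$$
where $t_*=1/(1-x)$ is at distance at least $\kappa^{-2}$ from $[0,1]$. Split $[0,1]$ dyadically towards both endpoints, until the two end intervals have length at most $\kappa^{-2}$. This gives $O(\log\kappa)$ intervals, each no longer than its distance to $t_*$.

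Apply the $k$-point Gauss–Legendre rule on each interval. Comparison with the Taylor polynomial of degree $2k-1$ at the midpoint bounds the error by $2\cdot9^{-k}$ per interval. With $k=O(\tau)$ we obtain $\nu=O(\tau^2)$ nodes $t_j\in(0,1)$ and weights $w_j>0$ such that
$$f(x)=\sum_jw_j\frac{x-1}{1-t_j+t_jx}\quad\text{satisfies}\quad|f(x)-\log x|\le\delta/2\quad\text{on }[\kappa^{-2},\kappa^2].$$

Let $b=-f(0)=\sum_jw_j/(1-t_j)$. Since $f$ is increasing, $b\ge-f(\kappa^{-2})\ge\log\kappa$. Every interval but the last contributes at most $1$ to $b$. If $P_k$ is the Legendre polynomial, exactness of the rule shows that the last contributes
$$\int_{-1}^1\frac{1-P_k(x)}{1-x}\,dx\le\int_{-1}^1\min\Big\{k^2,\frac2{1-x}\Big\}\,dx=O(\log k).$$
Hence $b=O(\log\kappa+\log\tau)$. Now define
$$\begin{aligned}\Phi(X)&=\frac1{3b}\sum_{i,j}\frac{w_j}{1-t_j}\big(t_jX^{-1}+(1-t_j)A_i^{-1}\big)^{-1}\\&=X+\frac1{3b}\sum_iX^{1/2}f\big(X^{-1/2}A_iX^{-1/2}\big)X^{1/2}.\end{aligned}$$
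The first expression shows that $\Phi$ is monotone and multiplies the size of a network by at most $6\nu$. The second, together with (1), gives for $\delta/2\le a\le\log\kappa$
$$\Phi(e^a\Lambda)\preceq e^a\Big(1-\frac{a-\delta/2}b\Big)\Lambda,\qquad\Phi(e^{-a}\Lambda)\succeq e^{-a}\Big(1+\frac{a-\delta/2}b\Big)\Lambda.$$
So if $e^{-a}\Lambda\preceq X\preceq e^a\Lambda$, the same holds for $\Phi(X)$ with $a-(a-\delta/2)/(2b)$ in place of $a$.

Start from $X=A_1$ and $a=\log\kappa$. After $O(b\tau)$ steps we have $a\le\delta$, and the network has size $(6\nu)^{O(b\tau)}$. Theorem 1 concludes the proof. ∎

## 4 From arbitrary algorithms to Krylov methods

We first turn the eigenvector into a matrix function applied to a vector. Let $I\preceq A_i\preceq(\kappa/8)I$, let $v$ be a unit vector, and put $R=\Lambda(A_1,\dots,A_m)^{-1}$. Define the *bordered instance*
$$\tilde A_i=3L\begin{pmatrix}1&0\\0&A_i\end{pmatrix}L^T,\qquad L=\begin{pmatrix}1&v^T\\0&I\end{pmatrix},$$
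with starting vector $w=(1,-v)$. A product with $\tilde A_i$ takes one product with $A_i$.

**Lemma 2.** *The bordered instance is an instance of $\mathrm{Eig}_m(\kappa,\varepsilon)$. Its eigenvector is $(1,-y)$, where*
$$y=(I-R/\mu)^{-1}v,\qquad\mu=1+v^Ty=\lambda_{\max}\big(ww^T+(0\oplus R)\big)\in[2,3].\tag{3}$$
*Any solution, scaled to have first coordinate $1$, gives $y$ with error at most $C\varepsilon$.*

*Proof.* The extreme eigenvalues of $LL^T$ are $(3\pm\sqrt5)/2$, so $I\preceq\tilde A_i\preceq\kappa I$. By congruence invariance, the mean $\tilde\Lambda$ of the $\tilde A_i$ satisfies $3\tilde\Lambda^{-1}=ww^T+(0\oplus R)$. Since $\|w\|^2=2$ and $0\prec R\preceq I$, its top eigenvalue lies in $[2,3]$ and all others are at most $1$.

The top eigenvector is proportional to $(\mu I-(0\oplus R))^{-1}w$, hence to $(1,-y)$. The first row of the eigenvalue equation reads $\mu=1+v^Ty$. Finally $1\le\|y\|\le2$. This gives the last claim, and shows that the cosine of the angle between $w$ and $(1,-y)$ is at least $2/\sqrt{10}$. ∎

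A *Krylov polynomial of cost $q$* is the noncommutative polynomial $\mathcal P$ defined by a recurrence
$$z_0=v,\qquad z_j=A_{i_j}\sum_{k<j}t_{jk}z_k\quad(1\le j\le q),\qquad\mathcal P(A_1,\dots,A_m)v=\sum_{k=0}^qb_kz_k.$$
It has degree at most $q$. Collect the rows $(t_{jk})_k$ with $i_j=i$ in a strictly lower triangular matrix $T_i$ of order $q+1$. Then
$$\mathcal P(A_1,\dots,A_m)=(b^T\otimes I)\Big(I-\sum_iT_i\otimes A_i\Big)^{-1}(e_0\otimes I).\tag{4}$$
The next lemma uses the random rotation behind [4, 5, 6]. It preserves the number of products as well as the degree.

**Lemma 3.** *Suppose a randomized algorithm solves $\mathrm{Eig}_m(\kappa,\varepsilon)$ with $q$ products. Then for all $A_i,v$ as above there is a Krylov polynomial of cost $q$ with $\|\mathcal P(A_1,\dots,A_m)v-y\|\le C\varepsilon$.*

*Proof.* Let $n$ be the order of the $A_i$ and let $M=4n(q+1)$. Let the $A_i$ act by left multiplication on the Euclidean space of $n\times M$ matrices, and let $O$ be a Haar random orthogonal map of this space. For the data $OA_iO^T$ and $O(ve_1^T)$, the number $\mu$ is unchanged and the vector in (3) is $O(ye_1^T)$. By Lemma 2 the algorithm yields this vector within $C\varepsilon$ using $q$ products. Fix its random seed so that it succeeds with probability at least $2/3$ over $O$.

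Let $x_1,\dots,x_q$ be the queries and $x_{q+1}$ the output. Put $\xi_j=O^Tx_j$, $z_0=ve_1^T$ and $z_j=A_{i_j}\xi_j$, so the $j$-th answer is $Oz_j$. Let $\mathcal S_j$ be the span of $z_0,\xi_1,z_1,\dots,\xi_{j-1},z_{j-1}$. These vectors and their images under $O$ determine $x_j$.

Conditionally on them, $O$ is uniform among the orthogonal maps with the given restriction to $\mathcal S_j$. This follows by induction, since each step reveals $O$ or $O^T$ at an already determined vector. Hence the component of $\xi_j$ orthogonal to $\mathcal S_j$ has a determined length and a uniform direction.

We may therefore generate the run using independent standard Gaussian matrices $g_1,\dots,g_{q+1}$, taking this direction from the projection of $g_j$ onto $\mathcal S_j^\perp$. Then
$$\xi_j\in\operatorname{span}(z_0,\dots,z_{j-1},g_1,\dots,g_j).$$

The rows of all the $g_j$ span a uniformly random subspace of $\mathbb R^M$ of dimension $M/4$. Let $a$ be the projection of $e_1$ onto its orthogonal complement. Since $\mathbb E(1-\|a\|^2)=1/4$, the event $\|a\|<1/2$ has probability at most $1/3$. Fix a successful run with $\|a\|\ge1/2$.

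The linear map $X\mapsto Xa/\|a\|^2$ has norm at most $2$ and commutes with the action of the $A_i$. It annihilates each $g_j$ and sends $ve_1^T,ye_1^T$ to $v,y$. Applying it to the $z_j$ and to $\xi_{q+1}$ gives the required recurrence. ∎

We apply Lemma 3 to direct sums of $N$ blocks, where $v$ is the concatenation of unit vectors divided by $\sqrt N$. The *same* polynomial $\mathcal P$ and the *same* number $\mu$ then serve all blocks, with error at most $C\varepsilon\sqrt N$ on each. If the blocks sample a grid of parameters, this also controls derivatives.

**Lemma 4.** *Let $k\le3$, $D\ge1$, and let $1/h\ge6D^2$ be an integer. Let $F$ be a smooth function on $[-1,1]^k$ whose partial derivatives of orders $0,\dots,3$ are bounded by $D$. Let $p$ be a polynomial of degree at most $D$ with $|p-F|\le h$ on $h\mathbb Z^k\cap[-1,1]^k$. Then the first and second partial derivatives of $p-F$ are bounded by $CD^7h^{1/3}$.*

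*Proof.* Markov's inequality $\|\partial p\|_\infty\le D^2\|p\|_\infty$ gives $\|p\|_\infty\le D+h+3hD^2\|p\|_\infty$, so $\|p\|_\infty\le4D$. Thus the derivatives of $p-F$ of order $j\le3$ are bounded by $5D^{2j+1}$, and $\|p-F\|_\infty\le16D^3h$. Now compare each derivative with its one-sided difference quotient of step $s=h^{1/3}/2$. This bounds it by $C(D^3h/s^2+D^7s)$. ∎

From now on $h=1/\lceil\varepsilon^{-1/3}\rceil$.

## 5 On the computational cost of the mean of two matrices

**Theorem 2.** *There is an absolute constant $C_0$ such that, for $\varepsilon\le\kappa^{-C_0}$, every randomized algorithm for $\mathrm{Eig}_2(\kappa,\varepsilon)$ needs at least $c\sqrt\kappa\log\kappa\,\tau^2$ products. Hence Algorithm 1 is optimal up to a constant factor.*

A mixed derivative of the inverse mean contains $1/z$ times a Cauchy matrix, whose numerical rank is of order $\tau\log\kappa$. A determinant will show that each unit of this rank costs $\sqrt\kappa\,\tau$ products.

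*Proof.* We may assume that the algorithm uses $q\le\sqrt\kappa\,\tau^3$ products. Put
$$Z=\kappa/8-1,\qquad\ell=\tfrac12\log(Z/2),\qquad r=\lfloor\ell\tau/100\rfloor,\qquad a_i=e^{i\ell/r}\quad(1\le i\le r).$$
For $i,j\le r$, $\sigma_1,\sigma_2\in[-1,1]$ and $z\in[2,Z]$, consider the block
$$A=\begin{pmatrix}2a_i^2&\sigma_1&0\\\sigma_1&z&0\\0&0&2a_j^2\end{pmatrix},\qquad B=\begin{pmatrix}2&0&0\\0&z&\sigma_2\\0&\sigma_2&2\end{pmatrix}$$
with vector $e_1$. Both spectra lie in $[1,\kappa/8]$.

Identify $[2,Z]$ affinely with $[-1,1]$. Take the direct sum of these blocks over all $i,j$ and all points $(\sigma_1,\sigma_2,z)$ of the grid of mesh $h$. Lemma 3 gives $\mathcal P$ and $\mu\in[2,3]$. With $R=(A\#B)^{-1}$ and this fixed $\mu$, define
$$p_{ji}=[\mathcal P(A,B)]_{31},\qquad F_{ji}=[(I-R/\mu)^{-1}]_{31}.$$
On the grid they differ by at most $C\varepsilon rh^{-3/2}\le h$.

By (2) and $\|(I-R/\mu)^{-1}\|\le2$, the derivatives of $F_{ji}$ up to order three are at most $C\kappa^3$ in the rescaled variables. For large $C_0$ we have $D=C\kappa^3+q\le\varepsilon^{-1/1000}$. Write $\partial_1,\partial_2$ for derivatives in $\sigma_1,\sigma_2$ at $\sigma_1=\sigma_2=0$. Lemma 4 gives
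$$z\,|\partial_1\partial_2(p_{ji}-F_{ji})|\le C\kappa D^7\varepsilon^{1/9}\le\varepsilon^{1/10}\qquad(2\le z\le Z).\tag{5}$$

*The derivative of the mean.* From (2),
$$\partial_1\partial_2R_{31}=\frac1{2\pi z}\int_0^\infty\frac{t^2\,dt}{(t^2+a_i^2)(t^2+1)(t^2+a_j^2)}=\frac1{4z(a_i+1)(a_j+1)(a_i+a_j)}.$$
At $\sigma_1=\sigma_2=0$ the matrix $(I-R/\mu)^{-1}$ is diagonal, with entries $d_i,d(z),d_j\in[1,2]$, where $d_i=(1-1/(2\mu a_i))^{-1}$. Hence
$$\partial_1\partial_2F_{ji}=\frac{d_id_j}\mu\,\partial_1\partial_2R_{31}+\frac{d_id_jd(z)}{\mu^2}(\partial_2R_{32})(\partial_1R_{21}).$$
Here $\partial_1R_{21}$ does not depend on $j$, and $\partial_2R_{32}$ does not depend on $i$. By (2) both are at most $1$ in absolute value. So, as $r\times r$ matrices,
$$(z\,\partial_1\partial_2F_{ji})=\Gamma+W(z),\qquad\Gamma_{ji}=\frac{d_id_j}{4\mu(a_i+1)(a_j+1)(a_i+a_j)},\tag{6}$$
where $W(z)$ has rank at most one and entries bounded by $2\kappa$.

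We have $\Gamma_{ii}\ge\kappa^{-2}$. Cauchy's determinant formula and $\int_0^\infty\log\coth x\,dx=\pi^2/8$ give
$$\det\Gamma=\prod_i\Gamma_{ii}\prod_{i<j}\tanh^2\frac{(j-i)\ell}{2r}\ge\kappa^{-2r}e^{-\pi^2r^2/(2\ell)}\ge\kappa^{-2r}e^{-r\tau/20}.\tag{7}$$

*The derivative of the algorithm.* Put $T=T_1+T_2$ and $Q_i=(I-2a_i^2T_1-2T_2)^{-1}$. Differentiating (4) gives
$$\partial_1\partial_2p_{ji}=b^TQ_jT_2\,(I-zT)^{-1}\,T_1Q_ie_0=[U(I-zT)^{-1}V]_{ji},$$
where $U,V$ do not depend on $z$. Since $T$ is strictly triangular, $\det(I-zT)=1$. Therefore
$$\Delta(z):=\det\big(\Gamma-zU(I-zT)^{-1}V\big)=\det\begin{pmatrix}I-zT&V\\zU&\Gamma\end{pmatrix}.$$
The variable $z$ occurs in only $q+1$ columns, so $\Delta$ is a polynomial of degree at most $q+1$.

*Comparison.* By (5) and (6), for $z\in[2,Z]$ the $r\times r$ matrix defining $\Delta$ is within $r\varepsilon^{1/10}$ of $-W(z)$ in norm. Its largest singular value is thus at most $3r\kappa$, and all others are at most $r\varepsilon^{1/10}$. On the other hand $\Delta(0)=\det\Gamma$. Using (7), $r\le\tau^2$ and $\tau\ge C_0\log\kappa$, we get
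$$\frac{|\Delta(0)|}{\max_{[2,Z]}|\Delta|}\ge\frac{\kappa^{-2r}e^{-r\tau/20}}{3r\kappa\,(re^{-\tau/10})^{r-1}}\ge e^{r\tau/40}.$$
By the extremal property of Chebyshev polynomials, the left side is at most
$$\Big(\frac{\sqrt Z+\sqrt2}{\sqrt Z-\sqrt2}\Big)^{q+1}\le e^{C(q+1)/\sqrt\kappa}.$$
Thus $q+1\ge c\sqrt\kappa\,r\tau$, which is the claim. ∎

## 6 On the computational cost of the mean of three matrices

For two matrices, the two logarithms in (1) are opposite and so commute. For three matrices they can be far from commuting. We use this to make the gradient of $v^T\Lambda v$ far from every matrix of low rank.

### 6.1 A triple with a spread-out gradient

We use Selberg's theorem in the following form [15, Section 4.4]. Let $p\ge5$ be prime, and consider an orthogonal representation of $SL_2(\mathbb F_p)$ without nonzero fixed vectors. Then every unit vector is moved by at least an absolute constant $c$ by one of the generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

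Let $U,V$ be the orthogonal $p\times p$ matrices by which these generators act on the zero-sum functions on the projective line. The action on the line is doubly transitive, so only scalar matrices commute with both. Applying the theorem to conjugation, as in the construction of quantum expanders [10], gives
$$\|[U,Y]\|_F+\|[V,Y]\|_F\ge c\|Y\|_F\qquad\text{if }\operatorname{tr}Y=0.\tag{8}$$

Let $n=4p$ and define
$$\hat H_1=\operatorname{diag}(I,2I,3I,4I),\qquad\hat H_2=\begin{pmatrix}0&I&I&I\\I&0&U&V\\I&U^T&0&0\\I&V^T&0&0\end{pmatrix},\qquad\hat H_3=-\hat H_1-\hat H_2.$$
The pair $\hat H_1,\hat H_2$ also satisfies (8). Indeed, let $\eta=\|[\hat H_1,Y]\|_F+\|[\hat H_2,Y]\|_F$. The first commutator bounds the off-diagonal blocks of $Y$ by $\eta$. The second then bounds $Y_{kk}-Y_{11}$, $UY_{33}-Y_{22}U$ and $VY_{44}-Y_{22}V$ by $C\eta$. By (8), $Y_{11}$, and hence $Y$, is within $C\eta$ of a scalar matrix in Frobenius norm.

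For $\ell\ge1$ and symmetric $E$, put
$$H_i=\ell\hat H_i/7,\qquad\alpha=2e^\ell,\qquad A_i=\alpha e^{H_i},\qquad A_3(E)=A_3^{1/2}(I+E)A_3^{1/2}.$$
Then $\|H_i\|\le\ell$, and for $\|E\|\le1/2$ the spectra of the $A_i$ and of $A_3(E)$ lie in $[1,3e^{2\ell}]$. Write $\Lambda(E)=\Lambda(A_1,A_2,A_3(E))$. As $\sum_iH_i=0$, we have $\Lambda(0)=\alpha I$. Fix a unit vector $v$, and let $G$ be the gradient of $E\mapsto v^T\Lambda(E)v/\alpha$ at $E=0$.

**Lemma 5.** *There is an absolute constant $C_1$ such that, for $1\le q\le p$ and every orthogonal projector $\Pi$ of rank at most $q$,*
$$\langle I-\Pi,G\rangle\ge\tfrac16(16q)^{-C_1/\ell}.$$

*Proof.* For an even function $f$ and a symmetric $H$ with eigenvalues $h_a$, let $f(\operatorname{ad}H)$ be the map that multiplies the $(a,b)$ entry of a matrix, in an eigenbasis of $H$, by $f(h_a-h_b)$. It is self-adjoint for the Frobenius inner product. With $g_k(x)=(1+x^2/(2\pi k)^2)^{-1}$, put
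$$\varphi(x)=\frac x2\coth\frac x2=1+2\sum_{k\ge1}(1-g_k(x)),\qquad\psi(x)=\frac{x/2}{\sinh(x/2)}=\prod_{k\ge1}g_k(x).$$

Let $\alpha Y$ be the derivative of $\Lambda$ at $0$ in direction $E$. Differentiating (1) with the divided difference formula for the logarithm gives
$$\mathcal L(Y)=\psi(\operatorname{ad}H_3)E,\qquad\mathcal L=\sum_{i=1}^3\varphi(\operatorname{ad}H_i).\tag{9}$$
Since $\varphi\ge1$, the map $\mathcal L$ is invertible, and the implicit function theorem justifies the differentiation. Thus
$$G=\psi(\operatorname{ad}H_3)\mathcal L^{-1}(vv^T)=\int_0^\infty e^{-3t}\rho_t\,dt,\qquad\rho_t=\psi(\operatorname{ad}H_3)\,e^{-t(\mathcal L-3)}(vv^T).$$

Each $g_k$ is the Fourier transform of a probability density. By the Schur product theorem, $g_k(\operatorname{ad}H_i)$ preserves positive semidefiniteness. It also preserves the trace and the identity, and does not increase the Frobenius norm. By the expansions above and the exponential series, $\psi(\operatorname{ad}H_3)$ and $e^{-t(\mathcal L-3)}$ are limits of convex combinations of products of these maps. They therefore share these properties. In particular $\rho_t\succeq0$ and $\operatorname{tr}\rho_t=1$.

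The series for $\varphi$ shows that $(\varphi(x)-1)/x^2$ decreases with $|x|$. So for traceless $Y$, inequality (8) for $\hat H_1,\hat H_2$ gives
$$\langle Y,(\mathcal L-3)Y\rangle\ge\frac{\ell\coth\ell-1}{4\ell^2}\sum_i\|[H_i,Y]\|_F^2\ge\gamma\|Y\|_F^2,\qquad\gamma=c\ell.$$
Hence $\|\rho_t-I/n\|_F\le e^{-\gamma t}$. For $t\ge t_0=\log(4\sqrt q)/\gamma$ this yields
$$\langle\Pi,\rho_t\rangle\le q/n+\sqrt q\,e^{-\gamma t}\le1/2.$$
As $\langle I-\Pi,\rho_t\rangle\ge0$ for all $t$, we conclude that $\langle I-\Pi,G\rangle\ge\frac16e^{-3t_0}=\frac16(16q)^{-3/(2\gamma)}$. ∎

### 6.2 Deterministic algorithms

**Theorem 3.** *Let $p\ge5$ be prime. In dimension $4p+1$, every deterministic algorithm for $\mathrm{Eig}_3(\kappa,\varepsilon)$ needs at least $\min\{p,\exp(c\,\tau\log\kappa)\}$ queries, even if solves are allowed.*

*Proof.* Suppose it uses at most $q$ queries, with $1\le q\le p$. Choose $\ell$ with $24e^{2\ell}=\kappa$, and run the algorithm on the bordered instance of $(A_1,A_2,A_3,v)$.

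For each query, let $x$ be its argument if it is a product, and its answer if it is a solve. Let $x'$ consist of the last $n$ coordinates of $L^Tx$. The answer is unchanged if $A_3$ is replaced by a positive definite matrix that agrees with it on $x'$. Let $\Pi$ project onto the span of the vectors $A_3^{1/2}x'$, and put $E=-(I-\Pi)/2$. Then the algorithm gives the same output when $A_3$ is replaced by $A_3(E)$.

Let $(\mu,y)$ and $(\mu',y')$ be the quantities (3) for the two instances. By Lemma 2, $\|y'-y\|\le C\varepsilon$, and so $|\mu'-\mu|\le C\varepsilon$.

On the other hand, put $\beta=\langle I-\Pi,G\rangle$. Concavity of the mean gives $v^T\Lambda(E)v\le\alpha(1-\beta/2)$. By the Cauchy–Schwarz inequality,
$$v^T\Lambda(E)^{-1}v\ge\frac{1+\beta/2}\alpha.$$
Since $\Lambda(0)=\alpha I$, the vector $y$ is a multiple of $v$, of norm at least $1$. Using $(1,-y)$ in the Rayleigh quotient for $\mu'$ gives
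$$\mu'-\mu\ge\frac{y^T\big(\Lambda(E)^{-1}-\alpha^{-1}I\big)y}{1+\|y\|^2}\ge\frac\beta{4\alpha}.$$
Lemma 5 and $\alpha\le\sqrt\kappa\le\varepsilon^{-1/2}$ now imply $(16q)^{C_1/\ell}\ge c\,\varepsilon^{-1/2}$. Thus $\log q\ge c\,\tau\log\kappa$. ∎

In particular, if $\kappa=1/\varepsilon=\exp(C\sqrt{\log n})$, then order $n$ queries are needed. Up to a constant factor, this is the cost of reading the three matrices completely.

### 6.3 Randomized algorithms

**Theorem 4.** *Every randomized algorithm for $\mathrm{Eig}_3(\kappa,\varepsilon)$ needs at least $\varepsilon^{-c}$ products.*

*Proof.* Suppose it uses at most $q$ products, where $1\le q\le\varepsilon^{-1/100}$. Take $\ell=1$ and a prime $p\ge5$ with $q\le p\le2q+5$. Choose a Frobenius-orthogonal basis $(E_k)$ of the symmetric $n\times n$ matrices with $\|E_k\|_F=1/2$.

Apply Lemma 3 to the direct sum of the blocks $(A_1,A_2,A_3(\sigma E_k),v)$, over all $k$ and all $\sigma\in h\mathbb Z\cap[-1,1]$. We obtain $\mathcal P$ and $\mu$ such that
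$$f(E)=v^T\mathcal P(A_1,A_2,A_3(E))v\qquad\text{and}\qquad F(E)=v^T\big(I-\Lambda(E)^{-1}/\mu\big)^{-1}v$$
differ by at most $C\varepsilon nh^{-1/2}\le h$ at all these points $\sigma E_k$.

The first three derivatives of $\sigma\mapsto F(\sigma E_k)$ are bounded independently of $n$. Indeed, all spectra lie in a fixed compact subset of $(0,\infty)$. By Cauchy's integral formula, the first three derivatives of the left side of (1) are bounded multilinear maps in Frobenius norm, uniformly in $n$. As in (9), its derivative in $X$ at a solution is
$$Y\mapsto-\sum_i\varphi(\operatorname{ad}H_i')\big(X^{-1/2}YX^{-1/2}\big),$$
where the $H_i'$ are the three logarithms in (1). This map has a uniformly bounded inverse because $\varphi\ge1$. Implicit differentiation gives the claimed bounds.

By Lemma 4 with $D=C+q$, the differentials $df,dF$ at $0$ differ by at most $Cq^7\varepsilon^{1/9}$ on each $E_k$. The coefficients of a projector in this basis have $\ell^1$-norm at most $2n^{3/2}$. Hence for every orthogonal projector $\Pi$,
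$$|df(I-\Pi)-dF(I-\Pi)|\le Cq^9\varepsilon^{1/9}.$$

Consider the at most $q$ vectors $x$ that are multiplied by $A_3$ in the recurrence for $\mathcal P(A_1,A_2,A_3)v$. Let $\Pi$ project onto the span of the vectors $A_3^{1/2}x$. Replacing $A_3$ by $A_3(\sigma(I-\Pi))$ leaves the recurrence unchanged, so $df(I-\Pi)=0$. On the other hand,
$$dF(E)=-\frac{\langle E,G\rangle}{\alpha\mu\,\big(1-1/(\alpha\mu)\big)^2}.$$
Lemma 5 therefore gives $c\,(16q)^{-C_1}\le Cq^9\varepsilon^{1/9}$, so $q\ge\varepsilon^{-c}$. ∎

The upper bounds of Section 3 apply directly to shifted graph Laplacians. The lower bounds concern methods for general positive definite matrices. They do not exclude faster methods that read the entries of sparse Laplacians, for instance to build preconditioners. Two questions remain open: the exact cost for two matrices when $\varepsilon>\kappa^{-C_0}$, and whether randomization makes the cost for three matrices polynomial in $\kappa$ and $1/\varepsilon$.
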